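# Statistical Estimation with Dishonest Data Sources at the Honest Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any statistical estimator with bounded loss can be run on labels bought from strategic workers at the same expected loss and the same expected cost, up to an arbitrarily small ε, as if the workers were obedient and were paid only for their effort. The workers may shirk, lie and fabricate, and they may hold arbitrary correlated side information. The mechanism never sees ground truth, knows neither the data distribution nor anyone's beliefs, and needs only four spare workers. Its main component is a protocol that, in a strict equilibrium, extracts exactly honest samples from three or more such workers, with a positive probability that the mechanism can compute. For linear estimators, the optimum of Cai, Daskalakis and Papadimitriou is attained up to ε even if all the labelers collude. We also show that the ε, the use of fines, and the presence of other equilibria are unavoidable.

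## 1 Introduction

The guarantees of Statistics are promises about honest data. When data is bought, such a promise is only as good as the seller's reasons to go and measure. Cai, Daskalakis and Papadimitriou [CDP15] made this a problem in Mechanism Design. A Statistician hands query points to workers, each worker secretly chooses how much effort to spend on his label, and the Statistician must pay without ever learning the truth. They showed that, for linear regression and related estimators, charging each worker for his disagreement with the others attains the *first-best*: the outcome she would get if she could dictate efforts and pay for them at cost.

That theorem assumes that a worker reports whatever he measures. But a worker can type any number, and he has free sources for plausible ones: his experience, public data, or a language model that the other workers also consult. A contract that pays for agreement then pays for guessing alike. Indeed, once misreports are allowed, the contract of [CDP15] can lose all its informative equilibria (Remark 1).

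What could the Statistician hope for instead? Suppose she has a plan, consisting of

- a query for each of $n$ workers;
- an effort $e_i$ that she would like worker $i$ to spend;
- an estimator, which may be anything from least squares to the training of a neural network.

With obedient workers the plan has a certain risk, and it costs $\sum_i e_i$. *Can she obtain that risk, at that cost, from workers who can lie and who know things that she does not?*

There are three obstacles. She has nothing to check a label against, since every other label may come from the same free source. She cannot insist on honest work, since a worker who knows the distribution of his measurement will simulate it. Finally, even with ground truth, she would not know how strongly to reward accuracy. A weak reward lets workers substitute mediocre guesses, and a strong one overpays those who happen to be well informed.

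We show that the answer is nevertheless yes, up to any $\varepsilon>0$ (Theorem 1). One mechanism works for every data distribution and every structure of side information, and it uses the estimator as a black box. It has one component for each obstacle.

The first component *manufactures honest data*. A few workers, acting as referees, forecast each other's data twice: once before they can measure, and once after being offered a random stake. The first forecast tells the Statistician how high the stake must be to make a referee acquire all the information available to him. The second lets her reconstruct a label with exactly the distribution of an honest one, although she does not know that distribution. Reweighting by the probability of a high enough stake removes the selection bias.

The second component pays each worker for how much better his label serves the estimator than an honest label would have. Honest work then breaks even, whatever the truth is and whatever the other labelers do. A worker who has something better than honest work may use it.

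The third component lets one more worker, the challenger, secretly decide whether that comparison counts. He gains by switching it on for labels that are worse than honest ones. This keeps the labels almost as good as honest ones, and it keeps each expected wage at or below the cost of honest work.

Our solution concept is Bayes–Nash equilibrium. The referees' equilibrium is explicit and strict, and each referee needs only his own beliefs about the truth to play it. Given that they do, our guarantees hold in *every* equilibrium of the rest of the game. The unique dominant strategies of [CDP15] are impossible once workers can lie (Section 3.3). However, two trusted labels, drawn with probability at most $\varepsilon$, extend our guarantees to all equilibria (Section 3.4). As in [CDP15], workers are risk neutral and can be fined. We rely heavily on risk neutrality, because our rewards are rare and large.

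### 1.1 Related Work

Several successors of [CDP15] allow misreports. Chen, Shen and Zheng [CSZ20] elicit existing datasets under a known Bayesian model. Chen, Clinton and Kandasamy [CCK25] handle costly collection and fabrication for Gaussian mean estimation, and Clinton et al. [C+25] go beyond Gaussian data using two-sample tests. Hu, Wainwright and Bates [HWB26] treat private costs and private, exogenous quality. Gao, Wright and Leyton-Brown [GWL16] showed how cheap shared signals undermine peer comparison, and Kong and Schoenebeck [KS18] address such signals when they form a hierarchy. For workers assisted by an AI system, Yin, Su and Li [YSL26] sustain effort by planting tasks whose answers the principal knows. We know of no earlier mechanism that attains the first-best under arbitrary unknown side information without ground truth, even for estimating a mean.

**Relation to Peer Prediction.** Scoring a forecast against a peer's report is due to Miller, Resnick and Zeckhauser [MRZ05]. The closest ancestor of our referee protocol is the mechanism of Witkowski and Parkes [WP12], which elicits beliefs before and after a binary observation and infers the observation from the change. Forecasts of two samples are used in [FCK15], and random prices are combined with Horvitz–Thompson weights in [RS12]. We use all three ideas. What we add is the reconstruction of honest samples for arbitrary labels and unknown distributions, with costly effort, at a cost that is bounded uniformly over beliefs. Surrogate scoring rules [LWC20] also build an unbiased substitute for ground truth, but need many statistically identical tasks. Self-resolving markets [SKC23] build an approximate substitute from free, conditionally independent signals.

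**Comparison to Payments for Marginal Contribution.** Telescoping payments appear in market scoring rules [Han03] and their learning analogue [AF11]. Paying an agent for the change he causes in an expected continuation value is the device of Athey and Segal [AS13]. Csóka [Cso06] derives efficiency from each agent's ability to guarantee his own payoff by honesty. Our second component applies these ideas to estimation. In those works the quantity being paid for is observed, or is computable from a known model. Here it is neither.

## 2 Estimation with Dishonest Workers: the Model

There is a set $\mathcal D$ of queries and a set $\mathcal Y$ of labels. The unknown *truth* $\theta$ assigns to each query $x$ a distribution $\theta_x$ over labels. In regression, the mean of $\theta_x$ is $f(x)$. All spaces are standard Borel and all maps are measurable.

**Definition 1 (Worker).** Worker $i$ has a finite set $\mathcal E_i\subset\mathbb R_+$ of efforts, containing $0$ and with largest element $\bar e_i$. He also has a channel $G_{i,e}$ for each $e\in\mathcal E_i$. When he is handed a query $x$:

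- a fresh *full measurement* $z\sim\theta_x$ is drawn, which nobody sees;
- he secretly chooses $e\in\mathcal E_i$ and observes $y\sim G_{i,e}(\cdot\mid x,z)$.

Effort $0$ reveals nothing about $z$, and effort $\bar e_i$ gives $y=z$. He is handed at most one query, and cannot measure before he gets it. He may send any messages he likes. He maximizes his expected payment minus his effort.

The Statistician knows the efforts and channels, just as she knows the effort-to-variance curves in [CDP15]. For example, lower effort may add Gaussian noise or flip a label. If effort is all-or-nothing, she needs to know only its cost. Note that a full measurement is not ground truth. It is noisy, and its distribution is unknown.

**Definition 2 (Environment).** An *environment* is a joint distribution of $\theta$ and of one private signal $\omega_i$ for each worker. We call $\Sigma=(\theta,(\omega_i)_i)$ the *state*. Given the state and the queries, the full measurements are independent, with the distributions in Definition 1. Each worker knows the environment and sees his own signal for free. The Statistician knows neither.

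The signals are unrestricted. They may be empty, identical, biased in a common direction, or informative only in combination.

**Definition 3 (Plan).** A *plan* consists of queries $x_1,\dots,x_n$, positive efforts $e_i\in\mathcal E_i$, and an estimator $\hat f$ that maps $n$ labels to a hypothesis. Given a test distribution $F$ on $\mathcal D$ and a loss $\ell$ with values in $[0,1]$, the *risk* of a hypothesis $h$ is
$$R(h,\theta)=\mathbb E\,\ell(h,x^*,z^*),\qquad x^*\sim F,\quad z^*\sim\theta_{x^*}.$$
An *honest label* for position $i$ is an observation of worker $i$ at $x_i$ with effort $e_i$. The *honest risk* $L_0(\theta)$ is the expected risk of $\hat f$ on independent honest labels. The *honest price* is $\sum_i e_i$. We write $\beta\le1$ for the supremum of the change in $\ell(\hat f(\cdot),x^*,z^*)$ caused by changing one label.

Random designs and randomized estimators are covered by conditioning on their coins. For the squared loss, the risk differs from the mean-square error of [CDP15] by a term that does not depend on $h$.

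### 2.1 Incentives

A *mechanism* exchanges private messages with the workers and hands out queries. It then outputs a hypothesis and payments, which depend only on the messages and on its own coins. An *equilibrium* is a profile of strategies from which no worker can profitably deviate. It is *individually rational* if each worker's expected utility, given his signal, is nonnegative.

**Remark 1 (Paying for Agreement Collapses).** Let $f$ be an unknown constant with any prior, let the noise be Gaussian, and let there be no side information. The contract of [CDP15] pays $c_i-d_i(r_i-\bar r_{-i})^2$, where $r_i$ is the report of worker $i$ and $\bar r_{-i}$ is the average of the others' reports.

Consider an equilibrium with square-integrable reports. Then $r_i$ is the conditional expectation of $\bar r_{-i}$ given what worker $i$ knows, so $\mathbb E[r_i(r_i-\bar r_{-i})]=0$. Summing over $i$ gives $\sum_{i<j}\mathbb E(r_i-r_j)^2=0$. Given $f$, the reports are therefore both equal and independent, and hence constant. The distributions of a worker's observations under different values of $f$ have the same null sets, so this constant does not depend on $f$. The Statistician learns nothing.

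## 3 Optimal Estimation with Dishonest Workers: the Mechanism

Our mechanism assigns each worker one of three roles: labeler, challenger or referee. A referee has a distinguished strategy, which we call *candid*. It consists of stating his true beliefs and choosing his effort accordingly, and it is defined in Section 3.1.

**Theorem 1.** *For every plan and every $\varepsilon\in(0,1)$ there is a mechanism, using the plan's $n$ workers and four others, with the following properties in every environment.*

1. *If the other referees are candid, then being candid is a referee's unique best response. If $\mathcal Y$ is finite, there is an equilibrium in which referees are candid.*
2. *Every equilibrium in which referees are candid is individually rational and satisfies*
$$\mathbb E[\text{risk of the output}]\le \mathbb E\,L_0(\theta)+\varepsilon,\qquad \mathbb E[\text{total payment}]\le\sum_{i=1}^n e_i+\varepsilon .$$
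3. *Only labelers are ever fined, and never by more than $2\beta\sum_i e_i/\varepsilon$.*

The two bounds in Property 2 hold simultaneously. Choosing the best plan therefore gives the first-best, up to an arbitrarily small error, for any weighted sum of risk and payments. The same is true for risk under a bound on expected payments, and for payments under a bound on risk. Any bound on the honest risk that holds for all $\theta$ in a class carries over to all environments supported on that class. For stable estimators, with $\beta=O(1/n)$, the fines are $O(1/\varepsilon)$ times the average effort. Infinite label sets are treated in Sections 3.2 and 3.4.

The proof rests on the following theorem, which replaces ground truth.

**Theorem 2.** *For any $k\ge3$ workers, any queries $x_1,\dots,x_k$ and any $\gamma>0$, there is a protocol with nonnegative payments that outputs a weight $W\ge0$ and labels $z_1,\dots,z_k$, with the following properties in every environment.*

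1. *If the other workers are candid, then being candid is a worker's best response, and it is unique up to null sets.*
2. *If all are candid, then almost surely, for every bounded or nonnegative $\Phi$,*
$$\mathbb E\big[W\,\Phi(z_1,\dots,z_k)\mid\Sigma\big]=\int\Phi\;d\theta_{x_1}\cdots d\theta_{x_k}. \tag{1}$$
3. *If all are candid, each worker's expected payment given $\Sigma$ is at most $3\gamma$.*

Identity (1) is conditional on the whole state. Thus no amount of side information lets anyone predict a bias in the weighted labels.

**Proof of Theorem 1.** Number the four extra workers $0,n+1,n+2,n+3$, and set
$$\alpha=\frac{\varepsilon}{3n},\qquad \Lambda=\frac{2}{\varepsilon}\sum_{i=1}^n e_i .$$
The mechanism is as follows.

- Worker $0$ is the *challenger*. He gets no query, and privately submits bits $b_1,\dots,b_n\in\{0,1\}$.
- The Statistician secretly draws $I\in\{1,2,\dots\}$ with $\Pr[I=i]=\alpha(1-\alpha)^{i-1}$. Each worker $i$ with $1\le i\le\min(I,n)$ is a *labeler*. He is handed $x_i$ and reports some $r_i\in\mathcal Y$.
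- If $I>n$, she outputs $\hat f(r_1,\dots,r_n)$.
- If $I=i\le n$, she outputs an arbitrary hypothesis and *audits* worker $i$.

In an audit of worker $i$, the $k=n-i+3$ workers $i+1,\dots,n+3$ are *referees*. The Statistician draws $x^*\sim F$ and runs the protocol of Theorem 2, with $\gamma=1/(3k)$, on the queries $x_i,\dots,x_n,x^*,x^*$. For $j=i,\dots,n$, she passes the label obtained for $x_j$ through the channel $G_{j,e_j}$ and calls the result $y_j$. With $z^*$ the first label obtained for $x^*$, she computes
$$\hat D=\ell\big(\hat f(r_1,\dots,r_{i-1},y_i,y_{i+1},\dots,y_n),x^*,z^*\big)-\ell\big(\hat f(r_1,\dots,r_{i-1},r_i,y_{i+1},\dots,y_n),x^*,z^*\big).$$

Referees are paid by their protocol. Labeler $i$ and the challenger are paid
$$p_i=e_i-\Lambda\beta+\mathbf 1\{I=i\}\,\frac{\Lambda W}{\alpha}\,(\beta+b_i\hat D),\qquad p_0=\mathbf 1\{I\le n\}\,W\,(1-b_I\hat D). \tag{2}$$
Since $|\hat D|\le\beta\le1$ and $W\ge0$, Property 3 holds.

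Roles are assigned independently of the state, and referees see no messages from the labelers or the challenger. Hence a worker optimizes separately in each role, and the first claim of Property 1 follows from Theorem 2. From now on, assume that referees are candid.

*Expected payments.* For the analysis, let $r_1,\dots,r_n$ be the reports that the workers would make as labelers. They are independent of $I$. Let $L_i$ be the expected risk of $\hat f$, given $\theta$ and $r_1,\dots,r_i$, when the remaining positions are filled with fresh honest labels. Thus $L_0$ is the honest risk, and $L_n$ is the risk of $\hat f(r_1,\dots,r_n)$. Put $D_i=L_{i-1}-L_i$.

Given $\Sigma$ and $I$, the audit is independent of the reports $r$ and the bits $b$. So (1) gives
$$\mathbb E[W\mid \Sigma,r,b,I=i]=1,\qquad \mathbb E[W\hat D\mid\Sigma,r,b,I=i]=D_i .$$
Also, $\Pr[I=i\mid I\ge i]=\alpha$. Therefore
$$\mathbb E[p_i\mid\Sigma,r,b,I\ge i]=e_i+\Lambda b_iD_i,\qquad \mathbb E\,p_0=\sum_{i=1}^n\Pr[I=i]\,\big(1-\mathbb E[b_iD_i]\big). \tag{3}$$

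*Accuracy and price.* Fix an equilibrium. Suppose labeler $i$ deviates by spending $e_i$ and reporting what he observes. Given $\Sigma$, $b$ and $r_1,\dots,r_{i-1}$, his report is then a fresh honest label, so $D_i$ has conditional mean zero. By (3), this deviation gives him expected utility zero in every state.

His equilibrium utility is therefore nonnegative, even given his signal. The other roles can secure nonnegative payments without effort, so the equilibrium is individually rational. Since efforts are nonnegative, we also get $e_i+\Lambda\,\mathbb E[b_iD_i]\ge0$.

The challenger's bits do not affect the reports, and he could replace $b_i$ by the constant $0$ or the constant $1$. By (3) again, we obtain
$$-\frac{e_i}{\Lambda}\;\le\;\mathbb E[b_iD_i]\;\le\;\min\{0,\ \mathbb E D_i\}\qquad\text{for every } i. \tag{4}$$

Summing over $i$ gives $\mathbb E L_n=\mathbb EL_0-\sum_i\mathbb ED_i\le \mathbb EL_0+\varepsilon/2$. An audit has probability at most $n\alpha=\varepsilon/3$, and the loss is at most $1$. This proves the bound on the risk.

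By (3) and (4), worker $i$ receives at most $e_i$ in expectation as a labeler. Given an audit, the challenger receives at most $2$ in expectation, and the referees together receive at most $3k\gamma=1$. The total is at most $\sum_ie_i+3n\alpha=\sum_ie_i+\varepsilon$. This proves Property 2.

*Existence.* We use Sion's minimax theorem [Sio58] in the following form. A function on a product of two convex sets that is affine and continuous in each argument separately has a minimax value if one set is compact, and a saddle point if both are.

Let $\mathcal Y$ be finite. We choose strategies for $i=1,\dots,n$ in turn. Suppose those of labelers $1,\dots,i-1$ are fixed. A pure action of labeler $i$ is an effort together with a map from observations to reports. Such actions form a finite set $A$. Write $e(a)$ for the effort of $a\in A$, and $\bar D_a(\Sigma)\in[-1,1]$ for the conditional mean of $D_i$ under $a$.

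A strategy for the labeler is a distribution $\tau(\omega_i)$ on $A$. A strategy for the challenger's $i$th bit is a probability $b(\omega_0)\in[0,1]$. Both strategy sets are convex and weakly compact in the corresponding $L^2$ spaces. The function
$$U_i(\tau,b)=\mathbb E\sum_{a\in A}\tau_a(\omega_i)\big(\Lambda\, b(\omega_0)\,\bar D_a(\Sigma)-e(a)\big)$$
is affine and weakly continuous in each argument. So it has a saddle point, with the labeler maximizing and the challenger minimizing. Fix one and proceed to $i+1$.

By (3), labeler $i$'s utility is $e_i+U_i$, which does not depend on later labelers. For fixed strategies of the labelers, the challenger's utility is a constant minus a positive combination of $U_1,\dots,U_n$, and his $i$th bit enters only $U_i$. Hence everyone is best responding. ∎

### 3.1 Honest Samples from Dishonest Referees

We now construct the protocol of Theorem 2.

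**Scores.** On a standard Borel space, fix sets $A_1,A_2,\dots$ whose probabilities determine a distribution. Define
$$S(q,\xi)=1-\sum_m2^{-m}\big(q(A_m)-\mathbf 1\{\xi\in A_m\}\big)^2,\qquad d(p,q)^2=\sum_m2^{-m}\big(p(A_m)-q(A_m)\big)^2 .$$
This is a quadratic scoring rule with values in $[0,1]$. It satisfies
$$\mathbb E_{\xi\sim p}S(q,\xi)=\mathbb E_{\xi\sim p}S(p,\xi)-d(p,q)^2 . \tag{5}$$

**Forecasts.** An *example* is a pair $\xi=(s,z)$, where $s\in\{1,\dots,k\}$ is a *slot* and $z\in\mathcal Y$. Let $P_\theta$ be the distribution of an example with $s$ uniform and $z\sim\theta_{x_s}$.

Fix a referee $j$ and a distribution $Q$ on pairs of examples. Draw $(\xi,\xi')\sim Q$ and write $\xi=(s,z)$. For $e\in\mathcal E_j$, draw $y\sim G_{j,e}(\cdot\mid x_s,z)$. In this experiment, define:

- $T(s,z)$, the conditional distribution of $\xi'$ given $(s,z)$;
- $T_e(s,y)$, the conditional distribution of $\xi'$ given $(s,y)$;
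- $\Delta_e(s)=\mathbb E\big[d(T(s,z),T_e(s,y))^2\mid s\big]$, the score lost by spending only $e$;
- $\kappa(s)=\max\{\bar e_j/\Delta_e(s):\ \Delta_e(s)>0\}$, taken to be $0$ if there is no such $e$;
- $M(\cdot\mid s,q)$, the conditional distribution of $z$ given $s$ and $T(s,z)=q$.

The Statistician can compute all of these from $Q$. We fix versions that are jointly measurable in $Q$, which is possible on standard Borel spaces [Kal17, Ch. 1]. Note that $\Delta_{\bar e_j}(s)=0$, and that $\kappa(s)$ is finite because $\mathcal E_j$ is finite.

**The Protocol.** A *stake* is a random variable $K$ with
$$\Pr[K>t]=\pi(t):=\min\{1,\gamma^2/t^2\}.$$
Its mean is $2\gamma$. Referees are indexed modulo $k$.

1. Each referee $j$ reports a distribution $Q_j$ on pairs of examples.
2. The Statistician secretly tosses a fair coin. On *heads*, she draws uniform slots $s_j$ and stakes $K_j$, all independently. On *tails*, she draws a uniformly random permutation $(s_j)$ of the slots and one independent stake $K$, and sets every $K_j=K$.
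3. Referee $j$ is told $(s_j,K_j)$ and is handed $x_{s_j}$. He chooses his effort and reports a distribution $q_j$ on examples.
4. Using the objects computed from $Q_j$, she sets $\kappa_j=\kappa(s_j)$ and draws $\tilde z_j\sim M(\cdot\mid s_j,q_j)$. She puts
$$\tilde\xi_j=(s_j,\tilde z_j),\qquad W_j=\frac{\mathbf 1\{K_j>\kappa_j\}}{\pi(\kappa_j)} .$$
5. On heads, she outputs $W=0$ and arbitrary labels, and pays referee $j$
$$2\gamma\,W_{j+1}W_{j+2}\,S\big(Q_j,(\tilde\xi_{j+1},\tilde\xi_{j+2})\big)+2K_j\,W_{j+1}\,S(q_j,\tilde\xi_{j+1}). \tag{6}$$
6. On tails, she pays nothing. With $\kappa^*=\max_j\kappa_j$, she outputs the labels $z_{s_j}=\tilde z_j$ and the weight $W=2\cdot\mathbf 1\{K>\kappa^*\}/\pi(\kappa^*)$.

**Definition 4 (Candid Referee).** Referee $j$ is *candid* if he reports $Q_j=\mathbb E[P_\theta\otimes P_\theta\mid\omega_j]$, chooses an effort $e$ that minimizes $e+K_j\Delta_e(s_j)$, and, on observing $y$, reports $q_j=T_e(s_j,y)$.

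A referee is never asked for his label, and his forecast need not determine it. If he already knows $\theta$, he does not even measure. The key fact is that whatever the forecast omits can be filled in from his own beliefs, with no bias under the *true* $\theta$.

**Lemma 1.** *Let $Q=\mathbb E[P_\theta\otimes P_\theta\mid\omega_j]$. For almost every state, the following holds for every slot $s$. If $z\sim\theta_{x_s}$ and $\tilde z\sim M(\cdot\mid s,T(s,z))$, then $\tilde z\sim\theta_{x_s}$.*

**Proof.** Condition on $\omega_j$. Fix a slot $s_0$ and a Borel set $B\subseteq\mathcal Y$, and define
$$g(s,z)=\mathbf 1\{s=s_0\}\Big(\mathbf 1\{z\in B\}-M\big(B\mid s,T(s,z)\big)\Big).$$
By the definition of $M$, under $Q$ the variable $g(\xi)$ has conditional mean zero given $(s,T(\xi))$. Since $Q$ is a mixture of the products $P_\theta\otimes P_\theta$,
$$\mathbb E\Big[\Big(\int g\,dP_\theta\Big)^2\;\Big|\;\omega_j\Big]=\mathbb E_Q\big[g(\xi)\,g(\xi')\big]=\mathbb E_Q\Big[g(\xi)\int g\;dT(\xi)\Big]=0 .$$
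The last equality holds because $\int g\,dT(\xi)$ is a bounded function of $T(\xi)$.

Hence $\int g\,dP_\theta=0$ almost surely. This says that, in slot $s_0$, the label $\tilde z$ lies in $B$ with probability $\theta_{x_{s_0}}(B)$. To finish, let $s_0$ range over the slots and $B$ over a countable family that determines distributions. ∎

**Lemma 2.** *Condition on the state, the coin, and all slots and stakes. Almost surely, the labels $\tilde z_j$ of the candid referees are then independent, and $\tilde z_j\sim\theta_{x_{s_j}}$ for every candid $j$ with $K_j>\kappa_j$.*

**Proof.** Independence holds because all the remaining randomness is drawn separately for each referee.

Let $j$ be candid with $K_j>\kappa_j$. Every effort $e$ with $\Delta_e(s_j)>0$ has $e+K_j\Delta_e(s_j)>\bar e_j$, so it is worse than full effort. He therefore chooses an effort with $\Delta_e(s_j)=0$.

Given $(\omega_j,s_j,K_j)$, his full measurement $z$ and his observation $y$ are distributed as in the experiment that defines $\Delta_e(s_j)$. Thus $q_j=T_e(s_j,y)=T(s_j,z)$ almost surely. Under the conditioning in the statement we have $z\sim\theta_{x_{s_j}}$, so Lemma 1 applies. ∎

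**Proof of Theorem 2.** Payments are clearly nonnegative. For a candid referee, $\kappa_j$ is a function of $\omega_j$ and $s_j$. In particular, it does not depend on any stake or measurement.

*The output.* Let all referees be candid, and condition on $\Sigma$, on tails and on the permutation. This fixes $\kappa^*$, and the event $K>\kappa^*$ has probability $\pi(\kappa^*)>0$. On that event, Lemma 2 shows that the output labels have distribution $\theta_{x_1}\otimes\cdots\otimes\theta_{x_k}$. The weight cancels both $\pi(\kappa^*)$ and the probability $1/2$ of tails. This proves (1).

*Expected payments.* Fix a referee $j$ with an arbitrary strategy, and let the others be candid. The pair $(s_j,K_j)$ has the same distribution on heads and on tails. So the coin is independent of the state and of everything he sees.

Condition on heads, on $\Sigma$, and on everything that $j$ sees and does. Since $k\ge3$, the referees $j$, $j+1$ and $j+2$ are distinct. The pairs $(W_l,\tilde\xi_l)$ for $l=j+1,j+2$ are conditionally independent. By Lemma 2 and the definition of $W_l$, for bounded $\phi$ the conditional mean of $W_l\,\phi(\tilde\xi_l)$ is $\int\phi\,dP_\theta$.

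It follows from (6) that, given $\Sigma$ and everything he sees and does, referee $j$'s expected payment is the conditional expectation of
$$\gamma\,S\big(Q_j,(\xi',\xi'')\big)+K_j\,S(q_j,\xi'), \tag{7}$$
where $\xi'$ and $\xi''$ are fresh independent draws from $P_\theta$. Given $\Sigma$, this is at most $\gamma+\mathbb EK_j=3\gamma$, which proves Property 3.

*Incentives.* The report $Q_j$ enters only the first term of (7), and it does not affect his slot or stake. By (5), the unique optimal report is $Q=\mathbb E[P_\theta\otimes P_\theta\mid\omega_j]$.

For the second term, let $z$ be his full measurement. Given $\omega_j$, the pair $((s_j,z),\xi')$ has this same distribution $Q$, whatever he reported. Compute $T$, $T_e$ and $\Delta_e$ from $Q$, and condition on $(\omega_j,s_j,K_j)$. By (5), effort $e$ followed by the report $q_j$ gives him a constant minus
$$e+K_j\,\mathbb E\,d\big(T(s_j,z),q_j\big)^2=e+K_j\Delta_e(s_j)+K_j\,\mathbb E\,d\big(T_e(s_j,y),q_j\big)^2 .$$
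The equality holds because $T_e(s_j,y)$ is the conditional mean of $T(s_j,z)$ given what he has observed.

So he must report $T_e(s_j,y)$ and choose $e$ to minimize $e+K_j\Delta_e(s_j)$. Two distinct efforts tie for at most one value of $K_j$, and the stake has no atoms. This proves Property 1. ∎

### 3.2 Linear Estimators

We return to the setting of [CDP15], with real labels, an unbounded class $\mathcal H$, and the objective "mean-square error plus $\eta$ times the payments." Here the mechanism is simpler, and the Statistician's objective does not depend on the labelers' behavior at all.

Let $\|\cdot\|$ be the norm of $L^2(F)$. The estimator is $\hat f(r)=\sum_ir_ia_i$, where the $a_i\in L^2(F)$ are nonzero and $\sum_if(x_i)a_i=f$ for all $f\in\mathcal H$. This covers linear, polynomial and finite-dimensional kernel regression.

For the $n$ labelers we drop Definition 1. We assume only that effort $e_i$ lets labeler $i$ observe $f(x_i)$ plus fresh noise that, given the state, has mean zero and known variance $\sigma_i^2$. The objective with obedient workers is then
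$$\mathrm{VAL}=\sum_i\sigma_i^2\|a_i\|^2+\eta\sum_ie_i .$$
Its minimum over plans is the optimum of [CDP15].

We also need three spare workers as in Definition 1, whose full measurements at $x$ have mean $f(x)$. All measurements and reports are assumed to be square-integrable.

**Theorem 3.** *For every such plan and every $\varepsilon>0$ there is a mechanism, with the three spare workers as referees, that has the following properties in every environment. Being candid is each referee's unique best response to candid referees. If the referees are candid, then:*

1. *whatever the labelers do, even in collusion, the expected objective given the state and their reports is at most $\mathrm{VAL}+\varepsilon$;*
2. *every equilibrium among the labelers is individually rational, and its mean-square error plus $\eta$ times the labelers' expected effort is at most $\mathrm{VAL}$;*
3. *such an equilibrium exists if the labelers have finitely many efforts.*

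**Proof.** The Statistician collects reports $r_1,\dots,r_n$ and outputs $\hat f(r)$. She draws $l$ and $m$ independently and uniformly from $\{1,\dots,n\}$. She runs the protocol of Theorem 2 on the queries $x_l,x_m,x_m$ with $\gamma=\varepsilon/(9\eta)$, and pays labeler $i$
$$p_i=e_i+\frac1\eta\Big(\sigma_i^2\|a_i\|^2-\mathbf 1\{\max(l,m)=i\}\;n^2\,W\,(r_l-z_1)(r_m-z_2)\langle a_l,a_m\rangle\Big).$$
The claim about the referees follows from Theorem 2.

Put $v_i=\sum_{t\le i}(r_t-f(x_t))a_t$, so that $v_0=0$ and $v_n=\hat f(r)-f$. Applying (1) to positive and negative parts gives
$$\eta\,\mathbb E[p_i\mid\Sigma,r]=\eta e_i+\sigma_i^2\|a_i\|^2-\|v_i\|^2+\|v_{i-1}\|^2 . \tag{8}$$
These quantities sum to $\mathrm{VAL}-\|\hat f(r)-f\|^2$. The referees add at most $9\gamma\eta=\varepsilon$ to the objective. This proves Property 1.

If labeler $i$ is honest, then $\|v_i\|^2-\|v_{i-1}\|^2$ has mean $\sigma_i^2\|a_i\|^2$ given the state and the earlier reports. So honesty gives him utility zero, and in equilibrium his expected payment covers his effort. Summing (8) now gives Property 2.

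By (8), labeler $i$'s utility does not depend on later labelers. For each effort, his best report is his conditional expectation of $f(x_i)-\langle a_i,v_{i-1}\rangle/\|a_i\|^2$, which is square-integrable by induction. Choosing best efforts and reports for $i=1,\dots,n$ in turn proves Property 3. ∎

### 3.3 What Cannot Be Improved

Theorem 1 allows other equilibria, loses an $\varepsilon$, and uses fines. None of the three can be avoided.

In the *coin problem* with parameter $\rho\in(0,\frac12]$, the truth is a fair bit and there is no side information. There are finitely many workers, each with efforts $\{0,e\}$. A full measurement equals the bit with probability $\frac12+\rho$. The loss is the zero-one loss for predicting a fresh measurement, and the plan is to output one honest label.

**Theorem 4.**

1. *If a mechanism has an equilibrium in every environment, then in every environment it has an equilibrium whose output is independent of $\theta$.*
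2. *In the coin problem with $\rho=\frac12$, no individually rational equilibrium of any mechanism attains the honest risk with expected payment at most $e$.*
3. *In the coin problem, consider an equilibrium of a mechanism with nonnegative payments. If its risk exceeds the honest risk by at most $\varepsilon$, then its expected payment is at least $\big(1+\frac1{2\rho}\big)\big(1-\frac{\varepsilon}{2\rho^2}\big)e$.*

**Proof.** (1) Take an equilibrium of an environment in which $\theta$ is constant and there are no signals. Nobody spends effort in it, since a worker can simulate any observation for free.

Now use the same strategies in any other environment, ignoring the signals. The mechanism and the other workers then act independently of the state. So whatever a worker achieves with his signal and measurement, he could have achieved by private randomization in the first environment. The profile is therefore still an equilibrium.

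(2) Let $N$ be the number of measurements made. The honest risk is zero, and attaining it requires $N\ge1$ almost surely. Individual rationality gives $e\,\mathbb EN\le e$, so $N=1$ almost surely. A worker who measures is then the only one who does. By tossing a fair coin instead, he saves $e$ and leaves the distribution of all messages unchanged. This contradicts equilibrium.

(3) Let $P_i$ be the probability that worker $i$ measures, and let $V_i=\mathbb E[p_i\mathbf 1\{i\text{ measures}\}]$. Suppose he tosses a fair coin whenever he would have measured. Given the truth and the past, each result of a real measurement has probability at most $(1+2\rho)/2$. Since payments are nonnegative, the deviation retains at least $V_i/(1+2\rho)$ of $V_i$, and it saves $eP_i$. Equilibrium therefore requires $V_i\ge(1+\frac1{2\rho})eP_i$. So the expected total payment is at least $(1+\frac1{2\rho})e\,\mathbb EN$.

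It remains to bound $\mathbb EN$. Let $q$ be the posterior probability that the bit is $1$, given all private coins and the measurements so far. One more measurement moves $q$ by $4\rho q(1-q)\le\rho$ in expected absolute value. Hence the output equals the bit with probability at most $\frac12+\rho\,\mathbb EN$, and its risk is at least $\frac12-2\rho^2\,\mathbb EN$. The honest risk is $\frac12-2\rho^2$, so $\mathbb EN\ge1-\varepsilon/(2\rho^2)$. ∎

### 3.4 Discussion and Extensions

Our proofs use rather little about the labelers, and they use the referees only through Theorem 2. This yields several variants.

**All equilibria, from two trusted labels:** Suppose the Statistician can make two full measurements herself. On heads, she draws two examples from $P_\theta$ and uses them in (6), with weight one, in place of the peers' examples. Every referee then faces (7) whatever the others do, so being candid is his unique dominant strategy. The bounds of Theorem 1 now hold in *every* equilibrium. She needs the two labels with probability less than $\varepsilon$, however large $n$ is.

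**Infinite label sets:** For a discontinuous estimator, a labeler may have no best report. In the existence proof, identify his strategy with the pair consisting of $\mathbb E[D_i\mid\omega_0]$ and his expected effort. These pairs form a convex set, and the challenger's strategy set is still compact. By the minimax theorem, for every $\zeta>0$ there are strategies that are within $\zeta$ of best responses to each other in the game $U_i$. Each inequality in (4) then holds up to $\zeta/\Lambda$. So the guarantees hold, with arbitrarily small extra error, in arbitrarily good approximate equilibria.

**Unknown technologies:** The derivation of (4) uses only that a labeler can produce an honest label at cost at most $e_i$. If referees are drawn from a separate pool, the labelers may have any other costly sources of information, unknown to the Statistician. For the referees we do need Definition 1, including the requirement that the first forecast precede the measurement.

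**No common prior:** A candid referee uses only his own belief about $\theta$, and (1) holds state by state. Theorem 2 and Property 1 of Theorem 3 therefore remain true when the participants have different priors on the state, provided that these priors have the same null sets.

**Computation:** The mechanism of Theorem 1 calls the estimator at most twice. For finite $\mathcal Y$, the report $Q_j$ is a square matrix of order $k|\mathcal Y|$, and the protocol takes polynomially many arithmetic operations. Any approximation algorithm for choosing a plan thus transfers to dishonest workers. We make no claim about the cost to the workers of computing their beliefs and strategies.

The main remaining question concerns the size of the rewards. The threshold $\kappa$ can be arbitrarily large when a referee is almost, but not entirely, sure of the truth. The weights are therefore unbounded, and payments may have infinite variance. We do not know whether, for a fixed $\varepsilon$, Theorem 1 can be achieved with bounded payments.
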